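# On the Structure of Networks Immune to Majority Illusions: Away from Extreme Degrees, They Are Almost Antipodal

Claude

*Autonomous unpublished manuscript*

**Abstract.** A network is *immune* to majority illusion if no distribution of two opinions makes more than half of the agents see the strict global minority as a strict local majority. Cycles and complete graphs are immune. So are the *antipodal* networks, whose agents split into pairs with complementary neighborhoods. We prove an approximate converse. There is an absolute constant $d_0$ such that every immune undirected network on $n$ agents, with all degrees between $d_0$ and $n-d_0$, can be made antipodal by changing at most $n^{2-1/2000}$ edges, after deleting one agent if $n$ is odd. In this degree range, it follows that every regular network whose degree is not close to $n/2$ allows an illusion, and that for even $n$ there are $2^{n^2/8+o(n^2)}$ immune networks.

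**Keywords:** majority illusion, social networks, graph colorings, stability.

## 1 Introduction

People estimate the popularity of an opinion by looking at their acquaintances. An agent whose acquaintances mostly hold the globally less popular opinion is under *majority illusion* [2]. If more than half of the agents are in this position, a vote on which opinion is more popular returns the wrong answer.

Venema-Los, Christoff and Grossi [1] asked which properties of a network make this possible. They showed that a weak form of the illusion, in which ties count as errors, is possible on every network. For the strict form they found that cycles and complete graphs exclude it, while certain bipartite and regular graphs allow it. They suggested that illusions need connectivity that is neither very low nor very high.

We show that, once very low and very high degrees are excluded, there is essentially one further obstruction. Suppose that every agent has a partner who sees exactly the people that the agent does not see. The two cannot both be under illusion, so the network is immune. Every immune network in the remaining degree range is close to one of this kind.

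**Related work.** The closest results are those of [1]. Its Theorem 2 constructs, for each admissible size and degree, *one* regular graph with a strict illusion. Chebotarev and Peleg [6] study existence questions of this kind for regular graphs with loops. Deciding whether a given network can put a fraction $q>1/2$ of its agents under illusion is NP-complete [3], and the parameterized complexity of the problem is mapped in [4]. Random colorings of large random networks are treated in [5].

Henning and Hind [7] showed that a color with a surplus of at most four can always win most closed neighborhoods. Auletta et al. [8] characterized the graphs on which a minority can become a majority under *sequential* updates. Hrubeš et al. [9] proved fan-in lower bounds for depth-two threshold circuits that compute majority exactly. We know of no earlier description of the immune networks.

Some of our ingredients have precedents.

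- Antipodal graphs come from the double covers associated with two-graphs [10].
- Our theorem is a discrete relative of the characterization of angular symmetry by halfspace depth [11].
- Section 5.1 bounds a function from below through its low-degree part, in the spirit of [12]. It uses positivity of entrywise powers of a Gram matrix, as in [13].
- The random partition in Lemma 5 is the hyperplane hashing of [14].

**Contribution and outline.** Section 3 introduces antipodal networks and states the main result, Theorem 1: an immune network with all degrees in $[d_0,n-d_0]$ is within $n^{2-1/2000}$ edge changes of an antipodal one, after deleting one agent if $n$ is odd. No regularity, connectivity or expansion is assumed. The constant $d_0$ is large and we do not compute it. Section 4 turns immunity into an analytic inequality and uses it to constrain the degrees. Section 5 rules out sparse networks and extracts the pairing from dense ones.

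## 2 Preliminaries

A network is a finite simple graph $G=\langle V,E\rangle$ with $|V|=n$ and adjacency matrix $A$. Agent $v$ has neighborhood $N_v$ and degree $d_v$. A coloring is a vector $x\in\{-1,1\}^V$.

**Definition 1** (illusions [1]). Agent $v$ is under *majority illusion* if $\sum_{j\in N_v}x_j$ and $\sum_{j\in V}x_j$ are nonzero and have opposite signs. A coloring is a *Majority-majority illusion* (`Mm` illusion) if more than $n/2$ agents are under majority illusion. We call $G$ *immune* if it has no such coloring.

**Definition 2** (antipodal network). A graph is *antipodal* if $V$ can be partitioned into pairs $\{v,v'\}$ with $N_{v'}=V\setminus N_v$.

For $0<d_v<n$, put
$$p_v=\frac{d_v}{n},\quad \kappa_v=\min\{d_v,n-d_v\},\quad \sigma_v^2=\frac{d_v(n-d_v)}{n},\quad b_v=\mathbf 1_{N_v}-p_v\mathbf 1,\quad u_v=\frac{b_v}{\sigma_v}.$$
Then $u_v$ is a unit vector, orthogonal to $\mathbf 1$ and positive exactly on $N_v$. Moreover,
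$$\kappa_v/2\le\sigma_v^2\le\kappa_v,\qquad \|u_v\|_1=2\sigma_v,\qquad \sigma_v/n\le |u_{vj}|\le 1/\sigma_v .$$

We write $\bar y$ for the mean of the coordinates of $y$, and $\operatorname{avg}_T$ for an average over $j\in T$. Let $\Phi$ be the standard normal distribution function, $\varphi_\alpha$ the centered normal density with variance $\alpha$, and $\psi=2\Phi-1$. The function $\psi$ is odd and 1-Lipschitz. For a standard normal $Z$,
$$\mathbb E\,\psi\big((z+\tau Z)/s\big)=\psi\big(z/\sqrt{s^2+\tau^2}\big).\tag{1}$$

Besides the Berry–Esseen and Hoeffding inequalities and Lindeberg's replacement method, we use three standard facts.

- **Local limit theorem** (Platonov; see [15]). A sum of independent $\pm1$ variables with mean $\mu$ and variance $\alpha>0$ takes each value $z$ of the right parity with probability $2\varphi_\alpha(z-\mu)+O(1/\alpha)$, uniformly.
- **Hypercontractivity** [16]. A polynomial $f$ of degree $k$ in Gaussian variables satisfies $\|f\|_q\le(q-1)^{k/2}\|f\|_2$ for $q\ge2$.
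- **Divergence inequality** [17, Section 1.3]. If $g$ is a standard Gaussian vector and each coordinate of $X(g)$ lies in the Wiener chaos of order $k-1$, then $\mathbb E\big(\sum_j(g_jX_j-\partial_jX_j)\big)^2\le k\,\mathbb E|X|^2$.

A small absolute constant $\gamma>0$ is fixed in Section 5.2. The letters $C,c$ denote positive constants, which may depend on $\gamma$ only in Lemma 4 and Section 5.1. We choose $d_0$ last, and large. Note that $n\ge2d_0$.

## 3 Immune Networks

In an antipodal graph, partners are adjacent, because $v\notin N_v$. Any two pairs are joined by one of the two perfect matchings between them, and every choice of these matchings gives an antipodal graph. Hence antipodal graphs are $n/2$-regular, and there are exactly $2^{\binom{n/2}{2}}$ of them for a given pairing. One example is $K_{n/2,n/2}$.

**Proposition 1.** *In an antipodal graph, whenever there is no global tie, at least half of the agents see the global majority as a strict local majority. In particular, the graph is immune.*

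*Proof.* The neighborhood sums of $v$ and $v'$ add up to the global sum, so at least one of them has its sign. ∎

Let $\delta=1/2000$.

**Theorem 1.** *There is an absolute constant $d_0$ with the following property. Let $G$ be an immune graph with $d_0\le d_v\le n-d_0$ for all $v$. Then, after deleting one vertex if $n$ is odd, $G$ can be made antipodal by adding or deleting at most $n^{2-\delta}$ edges.*

**Corollary 1.** *Let all degrees of $G$ lie in $[d_0,n-d_0]$. An `Mm` illusion is possible in $G$ if either*

1. *the average of $|d_v-n/2|$ exceeds $3n^{1-\delta}$; or*
2. *every two agents have more than $5n^{1-\delta}$ common neighbors.*

*In particular, it is possible in every $d$-regular graph with $d_0\le d\le n-d_0$ and $|d-n/2|>3n^{1-\delta}$.*

*Proof.* In an antipodal graph, every degree is half the order and partners have no common neighbor. Each edge change affects two neighborhoods by one element each. Apply Theorem 1 and average over agents or over pairs. ∎

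**Corollary 2.** *For even $n\to\infty$, the number of labeled immune graphs with all degrees in $[d_0,n-d_0]$ is $2^{n^2/8+o(n^2)}$.*

*Proof.* Proposition 1 gives the lower bound. For the upper bound, there are at most $n^n$ pairings, $2^{\binom{n/2}{2}}$ antipodal graphs for each pairing, and $2^{o(n^2)}$ choices of changed edges. ∎

**Remark 1.** Some degree restriction at both ends is needed, since cycles and complete graphs are immune [1]. Some edge changes are also needed. Delete the $n/2$ edges $vv'$ from an antipodal graph. If the global sum is at most $-2$, the neighborhood sums of two partners still add up to at most $0$. So the new graph is immune, and its degrees show that it is $n/2$ changes away from being antipodal.

## 4 Illusions in Arbitrary Networks

Throughout Sections 4 and 5, $G$ satisfies the hypotheses of Theorem 1.

### 4.1 Random Colorings

Swapping the colors exchanges the agents who see a positive majority with those who see a negative one. Immunity therefore forces these two groups to have nearly equal size in every balanced coloring, up to an error caused by ties. We first make this precise for random colorings.

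For $y\in(-1,1)^V$, let
$$\alpha_v=\sum_{j\in N_v}(1-y_j^2),\qquad \alpha_v'=\sum_{j\notin N_v}(1-y_j^2),\qquad s_v(y)^2=\frac{\alpha_v\alpha_v'}{\alpha_v+\alpha_v'}.$$
If $\|y\|_\infty\le1/2$, then $\sigma_v/2\le s_v(y)\le\sigma_v$.

**Lemma 1.** *If $y\in(-1,1)^V$ and $\bar y=0$, then*
$$\Big|\sum_v\psi\big(b_v\cdot y/s_v(y)\big)\Big|\le C\sum_v\min\{1,1/s_v(y)\}.$$
*If $\|y\|_\infty\le1/2$, each term on the right with $|b_v\cdot y|\ge\sqrt n\log n$ may be replaced by $1/n$.*

*Proof.* Choose independent signs $x_j$ with means $y_j$, and let $S$ be their sum. Let $s\in\{-1,-2\}$ have the parity of $n$. If $\operatorname{Var}S$ is bounded by a constant, so is every $s_v$, and the claim is trivial. Otherwise,
$$\Pr(S=s)=2\varphi_{\operatorname{Var}S}(s)+O(1/\operatorname{Var}S)\asymp(\operatorname{Var}S)^{-1/2}.$$

Fix $v$ and drop it from the notation. Let $X=\sum_{j\in N_v}x_j$, which has mean $\mu=b_v\cdot y$. Suppose that $\alpha\le\alpha'$. The local limit theorem for $S-X$ gives
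$$\Pr(X>0,S=s)=\mathbb E\big[\mathbf 1_{X>0}\,2\varphi_{\alpha'}(s-X+\mu)\big]+O(1/\alpha').$$
The function of $X$ in brackets has total variation $O(1/\sqrt{\alpha'})$. By Berry–Esseen, we may replace $X$ by a normal variable at a cost of $O(1/\sqrt{\alpha\alpha'})$. The resulting integral equals
$$2\varphi_{\alpha+\alpha'}(s)\,\Phi\Big(\frac{\mu+s\alpha/(\alpha+\alpha')}{s_v}\Big).$$
Hence
$$\Pr(X>0\mid S=s)=\Phi(\mu/s_v)+O(\min\{1,1/s_v\}).$$
If $\alpha>\alpha'$, exchange the roles of $X$ and $S-X$.

By immunity, these conditional probabilities sum to at most $n/2$. This gives the upper bound, and replacing $y$ by $-y$ gives the lower bound. If $\|y\|_\infty\le1/2$ and $|\mu|\ge\sqrt n\log n$, Hoeffding's inequality shows that the conditional probability and $\Phi(\mu/s_v)$ are both within $1/n$ of $\mathbf 1_{\mu>0}$. ∎

Usually the quantities $1-y_j^2$ will have nearly the same average on all neighborhoods.

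**Lemma 2.** *Let $U\subseteq V$, $0<\omega\le1$ and $\|y-\bar y\mathbf 1\|_\infty<1$. Put*
$$\Delta_v=\max_{T\in\{N_v,V\setminus N_v\}}\big|\operatorname{avg}_T(y_j-\bar y)^2-(1-\omega)\big|.$$
*Then*
$$\Big|\sum_{v\in U}\psi(u_v\cdot y/\sqrt\omega)\Big|\le C|V\setminus U|+\frac C\omega\sum_{v\in U}\Big(\frac1{\sigma_v}+\Delta_v\Big).$$
*If $\|y-\bar y\mathbf 1\|_\infty\le1/2$, each term on the right with $|b_v\cdot y|\ge\sqrt n\log n$ may be replaced by $1/n$.*

*Proof.* Apply Lemma 1 to $y-\bar y\mathbf 1$. Terms with $\Delta_v>\omega/2$ are bounded trivially. For the others, $s_v^2/\sigma_v^2$ lies in $[\omega-\Delta_v,\omega+\Delta_v]$, and $z\psi'(z)$ is bounded. For the last claim, both values of $\psi$ are within $1/n$ of the sign of $b_v\cdot y$. ∎

Until the end of Section 5.2 we use only these two inequalities and the symmetry of $A$. Both survive replacing every $N_v$ by $V\setminus N_v$, which just negates $b_v$. We call this operation *complementing*. The loops that it creates are harmless.

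### 4.2 The Degrees of an Immune Network

Let $D\ge d_0$ be the $\lceil0.99n\rceil$-th smallest of the numbers $\kappa_v$, and let $t=\sum_v1/\sigma_v$. Agents of unusually low degree can be given one color at little cost, which leaves a surplus of the other color for everybody else. We show that an immune network therefore has few such agents.

For $R\subseteq V$, let $y_R=\frac12\big(\frac{|R|}n\mathbf 1-\mathbf 1_R\big)$ and $T_v(R)=\psi(b_v\cdot y_R/s_v(y_R))$. Lemma 1 gives $|\sum_vT_v(R)|\le Ct$. Since $2b_v\cdot y_R=p_v|R|-|N_v\cap R|$, we have
$$T_v(R)\ge c\min\Big\{1,\frac{|R|\sigma_v}{n}\Big\}-\frac{|N_v\cap R|}{\sigma_v},\tag{2}$$
$$T_v(R)\ge-2|R|\sigma_v/n\qquad\text{if }p_v>1/2.\tag{3}$$

**Lemma 3.** *There is an absolute constant $L>1$ such that at most $Cn/D$ agents have $\kappa_v\le D/L$. Moreover, $t\le Cn/\sqrt D$.*

*Proof.* Let $B=\{v:d_v\le D/L\}$ and $B'=\{v:n-d_v\le D/L\}$. After complementing, we may assume that $\ell=|B|\ge|B'|$. Then
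$$t\le2\ell\sqrt{2/d_0}+n\sqrt{2L/D},\tag{4}$$
so we may assume that $\ell>0$. Choose a uniformly random $R\subseteq B$ of size $\rho=\min\{\ell,\lfloor n/\sqrt D\rfloor\}$. Use (3) on $B'$ and (2) elsewhere.

The at least $0.01n$ agents with $\kappa_v\ge D$ contribute positive terms totaling at least $c\rho\sqrt D$, with $c$ independent of $L$. By symmetry, $\sum_v|N_v\cap B|\le\ell D/L$. Treating $v\in B$ and $v\notin B\cup B'$ separately, we get
$$\sum_{v\notin B'}|N_v\cap B|/\sigma_v\le2\ell\sqrt{2D/L}.$$
So the expected total of all negative terms is at most $5\rho\sqrt{D/L}$ in absolute value.

Fix $L$ large. Then $\rho\sqrt D\le Ct\le C(\ell/\sqrt{d_0}+n/\sqrt D)$. If $\rho<\ell$, the left side is at least $n/2$, which is impossible for large $d_0$. Hence $\rho=\ell$ and $\ell\le Cn/D$. Now (4) gives the bound on $t$. ∎

In a sparse network we can also control high degrees and hubs. Fix an odd integer $m\ge\max\{100,10/\gamma\}$, and let $\beta=1/(100m)$.

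**Lemma 4.** *Suppose that $D\le n^{1-\gamma}$. Define*
$$P=\{v:D/L<d_v\le D\},\qquad U=\{v:D/L<d_v\le\min(D^2,n/2)\},$$
$$H=\{j:|N_j\cap P|>D^{1+\beta}\}\cup(V\setminus U).$$
*After complementing if necessary, $|V\setminus U|\le Cn/\sqrt D$, and at least $n/2$ agents of $P$ have at least half of their neighbors outside $H$.*

*Proof.* Let $S_1=\{v:d_v\le D\}$ and $S_2=\{v:n-d_v\le D\}$. Counting adjacent and nonadjacent pairs gives $|S_1||S_2|\le D(|S_1|+|S_2|)$, so one of these sets has size at most $2D$. After complementing, Lemma 3 gives $|P|\ge0.97n$.

*Degrees above $n/2$.* Let $B=\{j:d_j>n/2\}$. Each member of $B$ has at least $0.47n$ neighbors in $P$, so $|B|\le3D=o(n)$. Suppose that $B$ contains a set $R$ of size $\lceil\sqrt D\rceil$. For $v\notin B$ we have $p_v/\sigma_v\le1/\sqrt n$, and so $-T_v(R)\ge-o(1)$. For $v\in P$ we have $s_v\le|R|$, and so
$$-T_v(R)\ge c|N_v\cap R|/|R|-o(1).$$
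Summing gives $-\sum_vT_v(R)\ge cn>Ct$, a contradiction. Thus $|B|\le\sqrt D\le n/\sqrt D$.

*Degrees between $D^2$ and $n/2$.* Choose a uniformly random $R\subseteq P$ of size $\lceil n/D\rceil$, and use (2) outside $B$. As in Lemma 3,
$$\mathbb E\sum_{v\notin B}|N_v\cap R|/\sigma_v\le C|R|\sqrt D\le Cn/\sqrt D.$$
Each agent with $D^2<d_v\le n/2$ contributes a positive term of at least $c$. So there are at most $Cn/\sqrt D$ of them, and the bound on $|V\setminus U|$ follows.

*Hubs.* By symmetry, $|H|\le2nD^{-\beta}$. If the last claim fails, at least $0.47n$ agents of $P$ have more than half of their neighbors in $H$. Take $y=10\sqrt{L/D}\,\big(\mathbf 1_H-\frac{|H|}n\mathbf 1\big)$ in Lemma 1. Each of these agents contributes at least $\psi(10/3)>0.99$. The other agents of $P$ contribute at least $-CD^{-\beta}$ each, and at most $0.03n$ agents remain. The total exceeds $0.4n>Ct$, a contradiction. ∎

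## 5 Illusions in Specific Network Classes

### 5.1 Sparse Graphs

In a sparse graph, no two typical neighborhoods are strongly negatively correlated. High odd powers of their correlations therefore cannot cancel. We turn this into a gain that exceeds the loss $t$ from ties.

**Proposition 2.** *If $G$ is immune and has all degrees in $[d_0,n-d_0]$, then $D>n^{1-\gamma}$.*

*Proof.* Suppose not, and use the notation of Lemma 4. Let $P'\subseteq P$ be the set of at least $n/2$ agents that it provides. For $v\in U$, let $f_v$ be $u_v$ with the coordinates in $H$ set to zero. Put $r_{vi}=f_v\cdot f_i=f_v\cdot u_i$.

**Step 1: correlations.** For $v\in P'$ and $i\in U$,
$$\big|\sigma_v\sigma_ir_{vi}-|(N_v\cap N_i)\setminus H|\big|\le2d_vd_i/n.$$
Every $j\notin H$ has at most $D^{1+\beta}$ neighbors in $P$ and at most $D^2$ neighbors in total. It follows that, for $v\in P'$,
$$r_{vv}\ge\tfrac13,\qquad r_{vi}\ge-4D^{-\gamma/2},\qquad \sum_{i\in P'}|r_{vi}|\le CD^{1+\beta},\qquad \sum_{i\in U}|r_{vi}|\le CD^2 .$$
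Also, $f_{vj}^2\le C/D$ and $\sum_{v\in P'}f_{vj}^2\le CD^\beta$ for each $j$. For $k\ge m$ and $v\in P'$, the negative correlations are negligible:
$$\sum_{i\in U:\,r_{vi}<0}|r_{vi}|^k\le CD^2(4D^{-\gamma/2})^{k-1}\le1/D.\tag{5}$$

**Step 2: a homogeneous set of agents.** For nonempty $J\subseteq P'$, let $\mu(J)=\max_{v\in J}\sum_{i\in J}|r_{vi}|^m$. Let $\mu_\ell$ be the minimum of $\mu(J)$ over $|J|\ge2^{-\ell}|P'|$. These numbers lie in $[3^{-m},CD^{1+\beta}]$. So some $\ell\le\lceil2/\beta\rceil$ has $\mu_{\ell+1}\ge D^{-\beta}\mu_\ell$.

Fix $J$ attaining $\mu=\mu_\ell$. Then $|J|\ge cn$. At least half of the $v\in J$ have $\sum_{i\in J}|r_{vi}|^m\ge D^{-\beta}\mu$, since otherwise the remaining agents would contradict the bound on $\mu_{\ell+1}$. Define
$$(k,\nu)=\begin{cases}(m,\ D^{-\beta}\mu)&\text{if }\mu\ge D^{1/(4m)},\\ (m+2,\ 1)&\text{otherwise,}\end{cases}\qquad \theta=\frac{D^{-1/2+1/(10m)}}{\nu}.$$
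In both cases $k$ is odd, $\nu\ge1$, and
$$\sum_{v,i\in J}|r_{vi}|^k\ge cn\nu.\tag{6}$$
In the second case the diagonal terms suffice.

Let $M_q=\max_{v\in J}\sum_{i\in J}|r_{vi}|^q$, which is nonincreasing in $q$. For $1\le q\le m$, Hölder's inequality gives $M_q\le M_1^{(m-q)/(m-1)}\mu^{(q-1)/(m-1)}$.

- In the first case, $M_2M_{k-1}\le M_1\mu$ and $M_{k-2}\le M_1^{2/(m-1)}\mu$.
- In the second case, $M_2M_{k-1}\le M_1^{1-1/(m-1)}\mu^{m/(m-1)}$ and $M_{k-2}=\mu$.

Substituting $M_1\le CD^{1+\beta}$, we obtain in both cases
$$\theta^2M_2M_{k-1}\le1,\qquad \theta^2M_{k-2}\le D^{-0.9}.\tag{7}$$

**Step 3: a random perturbation.** Let $g$ be a standard Gaussian vector in $\mathbb R^V$. Write $H_q[f]=|f|^q\mathrm{He}_q(f\cdot g/|f|)$, where $\mathrm{He}_q$ is the monic Hermite polynomial. We use the identities
$$\mathbb E\,H_q[f]H_q[f']=q!\,(f\cdot f')^q,\qquad \partial_jH_q[f]=qf_jH_{q-1}[f],$$
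$$\mathbb E\,H_q[f]F(u\cdot g)=(f\cdot u)^q\,\mathbb EF^{(q)}(u\cdot g).$$
Define
$$Q=\theta\sum_{v\in J}H_{k-1}[f_v]\,f_v,\qquad \tau_i^2=\mathbb E(u_i\cdot Q)^2.$$
The matrix $(r_{vi}^q)_{v,i\in J}$ has operator norm at most $M_q$. Therefore $\mathbb E(z\cdot Q)^2\le C\theta^2M_{k-1}\sum_{v\in J}(z\cdot f_v)^2$ for every $z$. Likewise, $\mathbb E(\partial_jQ_j)^2\le C\theta^2M_{k-2}\sum_{v\in J}f_{vj}^4$. By (7),
$$\tau_i\le C\ \ (i\in J),\qquad \mathbb EQ_j^2\le D^{-0.8},\qquad \mathbb E(\partial_jQ_j)^2\le D^{-1.8}.\tag{8}$$

Let $\eta$ be an independent centered Gaussian vector with the same covariance as $Q$. Put $a=1/\log D$ and $\omega=1-a^2$. For $|\lambda|\le1$, let
$$y=ag+\lambda Q+\eta,\qquad h(\lambda)=\sum_{i\in U}\mathbb E\,\psi(u_i\cdot y/\sqrt\omega).$$

We claim that $\mathbb E\Delta_i\le C/\sqrt D$ for $i\in U$. For $|T|\ge D/L$, expand
$$\begin{aligned}\operatorname{avg}_T(y_j-\bar y)^2-a^2={}&a^2\operatorname{avg}_T(g_j^2-1)+2a\lambda\operatorname{avg}_T(g_jQ_j)+2a\operatorname{avg}_T(g_j\eta_j)\\&+\operatorname{avg}_T(\lambda Q_j+\eta_j)^2+\big(\bar y^2-2\bar y\operatorname{avg}_Ty_j\big).\end{aligned}$$
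The first term has $L^1$ norm $O(D^{-1/2})$. By (8), the others have $L^1$ norm $O(D^{-0.8})$. For the second term this uses the divergence inequality with $X_j=Q_j\mathbf 1_{j\in T}$. The claim follows.

Now truncate each $y_j$ to $[-1/4,1/4]$. By Gaussian tails and hypercontractivity, this changes $y_j$ by $O(D^{-3})$ in $L^2$. Since $\|u_i\|_1\le2D$, the effect on $u_i\cdot y$ and on $\Delta_i$ is $O(D^{-2})$ in $L^1$. Lemma 2 therefore gives
$$|h(\lambda)|\le Cn/\sqrt D\qquad(|\lambda|\le1).\tag{9}$$

**Step 4: the derivative at zero.** Integrating out $\eta$ with (1) gives
$$h(\lambda)=\sum_{i\in U}\mathbb E\,\psi\Big(\frac{a\,u_i\cdot g+\lambda\,u_i\cdot Q}{\sqrt{\omega+\tau_i^2}}\Big).$$
By hypercontractivity, $|h^{(10m)}|\le Cn$. Let $\zeta=D^{-1/(20m)}$. On $[-\zeta,\zeta]$, the Taylor polynomial of $h$ of degree $10m-1$ is within $Cn/\sqrt D$ of $h$. Markov's inequality for derivatives of polynomials and (9) yield
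$$|h'(0)|\le CnD^{-1/2+1/(20m)}.$$

On the other hand, the Hermite identities and (1) give
$$h'(0)=\theta a^{k-1}\psi^{(k)}(0)\sum_{i\in U}(1+\tau_i^2)^{-k/2}\sum_{v\in J}r_{vi}^k .$$
Since $k$ is odd, $\psi^{(k)}(0)\ne0$. By (5), (6) and (8), the double sum is at least $cn\nu$. Hence
$$|h'(0)|\ge cnD^{-1/2+1/(10m)}(\log D)^{1-k}.$$
The two bounds are incompatible for large $D$. ∎

### 5.2 Dense Graphs

In a dense graph, odd powers of correlations can cancel. The next lemma, which does not involve $G$, lets us find nearly opposite pairs when they do.

**Lemma 5.** *Let $(w_v)$ and $(F_v)$ be families of at most $n$ vectors in two Euclidean spaces, with $|w_v|\le1$ and $|F_v|\le2$. Let $0<h<1$ and $\ell=\lceil20h^{-1}\log n\rceil$. There are signs $\xi_v$ and a partition of the indices into cells such that $|\xi_vw_v-\xi_iw_i|\le h$ within each cell, and*
$$\sum_{\text{cells }I}\Big|\sum_{v\in I}\xi_vF_v\Big|^2\le C\ell^{5/2}\sum_{k\text{ odd}}k^{-3/2}\sum_{v,i}\langle F_v,F_i\rangle(w_v\cdot w_i)^k+C\ell\sum_v\sqrt{1-|w_v|^2}.$$

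For each $k$, the inner sum equals $|\sum_vF_v\otimes w_v^{\otimes k}|^2$ and is therefore nonnegative.

*Proof.* Extend the $w_v$ to unit vectors by adding mutually orthogonal components. Label each index by the signs of its inner products with $\ell$ independent standard Gaussian vectors. A cell consists of the indices whose labels agree up to an overall sign, and $\xi_v$ records that sign.

Unit vectors at distance more than $h$ get the same label with probability at most $(1-h/\pi)^\ell\le n^{-6}$. So the distance condition holds with probability at least $1/2$.

Distinct indices $v,i$ get the same label with probability $p(w_v\cdot w_i)$, where
$$p(\rho)=\Big(\tfrac12+\tfrac1\pi\arcsin\rho\Big)^\ell=\sum_k\pi_k\rho^k.$$
They get opposite labels with probability $p(-w_v\cdot w_i)$. The expected left side is therefore
$$2\sum_{k\text{ odd}}\pi_k\sum_{v,i}\langle F_v,F_i\rangle(w_v\cdot w_i)^k+\sum_v|F_v|^2\big(1-p(|w_v|^2)+p(-|w_v|^2)\big).$$
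The last factor is at most $2\ell\sqrt{1-|w_v|^2}$.

The coefficients $\pi_k$ form the distribution of a sum of $\ell$ independent variables, each equal to $j\ge1$ with probability $O(j^{-3/2})$. If the sum is $k$, one summand is at least $k/\ell$. Hence $\pi_k\le C\ell(k/\ell)^{-3/2}$. Markov's inequality finishes the proof. ∎

Within a cell $I$, we can match indices of opposite signs, leaving exactly $|\sum_{v\in I}\xi_v|$ of them unmatched. Matched indices satisfy $|w_v+w_{v'}|\le h$.

From now on $D>n^{1-\gamma}$, and we put $\varepsilon=n^{-1/1000}$. We write $X\lesssim Y$ if $X\le n^{C\gamma}Y$ for large $n$, with $C$ absolute. We fix $\gamma$ so small that each of the finitely many factors $n^{C\gamma}$ below is at most $\varepsilon^{-1/2}$.

Let $U=\{v:\kappa_v>D/L\}$. By Lemma 3, $|V\setminus U|\lesssim1$. For $v\in U$ and all $j$,
$$n^{-1/2}\lesssim|u_{vj}|\lesssim n^{-1/2}.$$

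Let $\Lambda=\varepsilon^{-30}$. Let $\Pi$ be the orthogonal projection onto the span of the eigenvectors of $\sum_{v\in U}u_vu_v^{\mathsf T}$ with eigenvalue above $\Lambda$. Put $\Pi^\perp=I-\Pi$ and $e_v=\Pi^\perp u_v$. Then
$$\operatorname{rank}\Pi\le n/\Lambda,\qquad \Big\|\sum_{v\in U}e_ve_v^{\mathsf T}\Big\|\le\Lambda.$$
We first find partners for the agents with a substantial component outside the range of $\Pi$.

**Lemma 6.** *There are a partition $U=X\cup Y$ and a matching $\mathcal M_1$ on $Y$ such that:*

- *$|e_v|^2\le\varepsilon^5$ for all $v\in X$;*
- *$\mathcal M_1$ covers all but $\lesssim\varepsilon n$ agents of $Y$;*
- *$|u_v+u_{v'}|\le2\varepsilon^6$ for every pair of $\mathcal M_1$.*

*Proof.* Let $\tau=\varepsilon^{20}$, $q=1-\tau^2$, $\theta=n^{-1/8}$ and $\omega=\tau^2-\theta^2$. Fix $x\in\{-1,1\}^V$ with $|\bar x|\le n^{-1/2}\log n$, and put $z_v=\sqrt q\,u_v\cdot x$.

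Let $B$ be a symmetric matrix with zero diagonal and $\|B\|\le1$. Take $y=\sqrt q\,x+g$, where $g$ is centered Gaussian with covariance $\theta^2(I\pm B)$. With probability at least $1-n^{-10}$, we have $\|y-\bar y\mathbf 1\|_\infty<1$.

Each $g_j$ has variance $\theta^2$, and the covariance has norm at most $2\theta^2$. So $\operatorname{avg}_T(x_jg_j)$ and $\operatorname{avg}_T(g_j^2-\theta^2)$ have $L^2$ norm $O(|T|^{-1/2})$. Also $\bar y$ has $L^2$ norm $\lesssim n^{-1/2}$. Thus $\mathbb E\Delta_v\lesssim n^{-1/2}$ for $v\in U$. Lemma 2 and (1) give
$$\Big|\sum_{v\in U}\psi\Big(z_v\Big/\sqrt{\tau^2\pm\theta^2u_v^{\mathsf T}Bu_v}\Big)\Big|\lesssim\sqrt n/\tau^2 .$$
Subtract the two sums and expand in $\theta^2$. The remainder is $O(n\theta^4/\tau^4)$. With $\chi(z)=ze^{-z^2/2}$, we obtain
$$\Big|\sum_{v\in U}\chi(z_v/\tau)\,u_v^{\mathsf T}Bu_v\Big|\lesssim\frac{\sqrt n}{\theta^2}+\frac{n\theta^2}{\tau^2}\lesssim\frac{n^{3/4}}{\tau^2}.\tag{10}$$

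Give matrices the Frobenius inner product, and define
$$F_v=\Pi^\perp\big(u_vu_v^{\mathsf T}-\operatorname{diag}(u_{vj}^2)\big)\Pi^\perp,\qquad W=\sum_{v\in U}\chi(z_v/\tau)F_v.$$
Then $|F_v-e_ve_v^{\mathsf T}|\lesssim n^{-1/2}$, and the operator norm of $W$ is $\lesssim\Lambda$. If $W\ne0$, take $B=(W-\operatorname{diag}W)/(2\|W\|)$ in (10). Since $u_v^{\mathsf T}Bu_v=\langle F_v,W\rangle/(2\|W\|)$, this gives
$$|W|^2\lesssim\Lambda n^{3/4}/\tau^2.$$
The same bound holds in expectation for uniformly random $x$, because the excluded $x$ have superpolynomially small probability.

We now replace $x$ by a standard Gaussian vector, one coordinate at a time. The first three moments agree, and
$$\big|\partial_j^4\big(\chi(z_v/\tau)\chi(z_i/\tau)\big)\big|\lesssim\tau^{-4}n^{-2}.$$
So each expectation $\mathbb E\chi(z_v/\tau)\chi(z_i/\tau)$ changes by $\lesssim\tau^{-4}/n$. Moreover, $|\langle F_v,F_i\rangle-(e_v\cdot e_i)^2|\lesssim1/n$, whence $\sum_{v,i}|\langle F_v,F_i\rangle|\lesssim n\Lambda$. The total change in $\mathbb E|W|^2$ is $\lesssim\Lambda/\tau^4$, which is negligible.

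Put $w_v=\sqrt q\,u_v$ and $\rho=w_v\cdot w_i$. For Gaussian $x$, direct integration gives
$$\mathbb E\chi(z_v/\tau)\chi(z_i/\tau)=\tau^4\rho(1-\rho^2)^{-3/2}.$$
All odd Taylor coefficients of $\rho(1-\rho^2)^{-3/2}$ are at least $1$. Hence
$$\sum_{k\text{ odd}}\sum_{v,i}\langle F_v,F_i\rangle(w_v\cdot w_i)^k\lesssim\Lambda n^{3/4}/\tau^6=\varepsilon^{100}n.$$
Apply Lemma 5 with $h=\varepsilon^6$. Its right side is $\lesssim\varepsilon^{85}n+\varepsilon^{14}n$. By Cauchy–Schwarz,
$$\sum_I\Big|\sum_{v\in I}\xi_vF_v\Big|\lesssim\varepsilon^7n.$$

Let $Y$ be the union of the cells that contain some $i$ with $|e_i|^2>\varepsilon^5$, and let $X=U\setminus Y$. In such a cell, every $F_v$ is within $5\varepsilon^6$ of $e_ie_i^{\mathsf T}$. Therefore
$$\varepsilon^5\Big|\sum_{v\in I}\xi_v\Big|\le\Big|\sum_{v\in I}\xi_vF_v\Big|+5\varepsilon^6|I|.$$
Sum over these cells, and match opposite signs within each of them. ∎

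It remains to pair the agents of $X$. If there are many of them, the symmetry of $A$ lets us move almost *every* agent far from a tie, which sharpens Lemma 2.

**Proposition 3.** *There is a matching on $U$ that leaves $\lesssim\varepsilon n$ agents uncovered and whose pairs satisfy $\sum|u_v+u_{v'}|\lesssim\varepsilon n$.*

*Proof.* If $|X|<\varepsilon n$, use $\mathcal M_1$. Assume therefore that $|X|\ge\varepsilon n$.

**Step 1: from rows to columns.** We have $\mathbf 1_{N_v}=p_v\mathbf 1+\sigma_v\Pi u_v+\sigma_ve_v$. So the submatrix $A[X,V]$ is within squared Frobenius distance $\varepsilon^5n|X|$ of a matrix of rank at most $n/\Lambda+1$. The same is true of its transpose $A[V,X]$.

Let $\mathcal W\subseteq\mathbb R^X$ be spanned by $\mathbf 1_X$ and the rows of the approximation to $A[V,X]$. Then
$$\sum_{v\in U}\operatorname{dist}(u_v|_X,\mathcal W)^2\lesssim\varepsilon^5|X|,\qquad \big|u_v|_X\big|^2\gtrsim|X|/n\quad(v\in U).$$
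Call $v\in U$ *good* if $v\in X$ or $\operatorname{dist}(u_v|_X,\mathcal W)^2\le\frac12\big|u_v|_X\big|^2$. All but $\lesssim\varepsilon^5n$ agents are good.

Regard $\mathcal W$ as a subspace of $\mathbb R^V$, and let $\Pi_*$ project onto $\mathcal W+\operatorname{range}\Pi$. Its rank $r$ is at most $3n/\Lambda$. Every good $v$ has $|\Pi_*u_v|^2\gtrsim\varepsilon$. For good $v$, put $\hat u_v=\Pi_*u_v/|\Pi_*u_v|$.

**Step 2: a coloring with few ties.** Let $K=\varepsilon^{-6}$, $a=1/\log n$ and $\omega=1-a^2$. Let $Z$ be the diagonal 0–1 matrix that selects the coordinates with $K^2(\Pi_*)_{jj}\le a^2$. At most $K^2r/a^2\lesssim\varepsilon^{18}n$ coordinates are omitted, so $|Zu_v-u_v|\lesssim\varepsilon^9$ for $v\in U$. Define
$$y=KZ\Pi_*g+\Theta g',$$
where $g,g'$ are independent standard Gaussian vectors. The diagonal matrix $\Theta$ is chosen so that every $y_j$ has variance $a^2$.

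The covariance of $y$ has operator norm at most $K^2+1$ and squared Frobenius norm at most $2K^4r+2n\lesssim n$. Hence $\Delta_v$ has $L^2$ norm $\lesssim n^{-1/2}$ for $v\in U$. By hypercontractivity, with probability at least $1-n^{-10}$ we have $\|y\|_\infty\le1/4$ and $\Delta_v\lesssim n^{-1/2}$ for all $v\in U$. Let
$$\Psi=\sum_{v\in U}\psi(u_v\cdot y/\sqrt\omega),\qquad N=\big|\{v\in U:|u_v\cdot y|\le n^\gamma\}\big|.$$
Since $\sigma_vn^\gamma\ge\sqrt n\log n$ on $U$, the last part of Lemma 2 gives $|\Psi|\lesssim1+N/\sqrt n$ on this event. As $N\le n$, we conclude that $\mathbb E\Psi^2\lesssim1+\mathbb EN$.

Write $u_v\cdot y=f_v\cdot(g,g')$, where $f_v=(K\Pi_*Zu_v,\Theta u_v)$. Then $|f_v-K(\Pi_*u_v,0)|\lesssim1$. For good $v$ it follows that $|f_v|\gtrsim\varepsilon^{-11/2}$. Therefore $\mathbb EN\lesssim\varepsilon^5n$, and so
$$\mathbb E\Psi^2\lesssim\varepsilon^5n.\tag{11}$$

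**Step 3: a second matching.** Put $w_v=f_v/\sqrt{|f_v|^2+\omega}$. The Gaussian sign-correlation formula gives
$$\mathbb E\Psi^2=\frac2\pi\sum_{v,i\in U}\arcsin(w_v\cdot w_i)\ge c\sum_{k\text{ odd}}k^{-3/2}\sum_{v,i\in U}(w_v\cdot w_i)^k.$$
Also, $\sum_v\sqrt{1-|w_v|^2}\lesssim\varepsilon^5n$. Apply Lemma 5 with $F_v=1$ and $h=\varepsilon$. The cell sums are now integers, so (11) gives
$$\sum_I\Big|\sum_{v\in I}\xi_v\Big|\le\sum_I\Big(\sum_{v\in I}\xi_v\Big)^2\lesssim\varepsilon^{5/2}n.$$
This yields a matching $\mathcal M_2$ that covers all but $\lesssim\varepsilon n$ agents of $U$ and whose pairs satisfy $|w_v+w_{v'}|\le\varepsilon$.

**Step 4: combining the matchings.** Obtain $\mathcal M_1',\mathcal M_2'$ by deleting all pairs that contain an agent who is not good. For good $v$ we have $|w_v-(\hat u_v,0)|\lesssim\varepsilon^{11/2}$. Thus every pair of $\mathcal M_2'$ satisfies $|\hat u_v+\hat u_{v'}|\lesssim\varepsilon$. So does every pair of $\mathcal M_1'$, since $|\Pi_*u_v+\Pi_*u_{v'}|\le2\varepsilon^6$ and $|\Pi_*u_v|\gtrsim\varepsilon^{1/2}$.

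No agent of $X$ is covered by $\mathcal M_1'$. So each is an end of an alternating path of $\mathcal M_1'\cup\mathcal M_2'$, possibly of length zero. Only $\lesssim\varepsilon n$ of these paths end at an agent missed by $\mathcal M_2'$, or at an agent of $Y$ missed by $\mathcal M_1'$.

Every other such path joins two agents $v,v'\in X$ and has odd length $\ell$. The triangle inequality gives $|\hat u_v+\hat u_{v'}|\lesssim\varepsilon\ell$. On $X$ we have $|u_v-\hat u_v|\le2\varepsilon^{5/2}$, so also $|u_v+u_{v'}|\lesssim\varepsilon\ell$. The paths are disjoint, so their lengths sum to at most $n$. Pair the two ends of each such path, and add these pairs to $\mathcal M_1$. ∎

### 5.3 Proof of Theorem 1

By Proposition 2 we have $D>n^{1-\gamma}$, so Proposition 3 applies. Say that a pair $\{v,v'\}$ *agrees at* $j$ if $A_{vj}=A_{v'j}$. For $v,v'\in U$, each agreement contributes $\gtrsim1/n$ to $|u_v+u_{v'}|^2$. Such a pair therefore has $\lesssim n|u_v+u_{v'}|$ agreements.

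Complete the matching of Proposition 3 arbitrarily, deleting one leftover agent if $n$ is odd. Each of the $\lesssim\varepsilon n$ new pairs has at most $n$ agreements. In total there are $\lesssim\varepsilon n^2$ agreements.

If the edges between two pairs do not form a perfect matching, then one of the pairs agrees at a member of the other. At most four edge changes repair this, and each agreement is charged at most once. Finally, join the two members of every pair. The resulting graph is antipodal, and the number of changes is $\lesssim\varepsilon n^2$. By the choice of $\gamma$, this is at most $\varepsilon^{1/2}n^2=n^{2-\delta}$. ∎

## 6 Conclusion and Outlook

**Conclusions.** Among networks with all degrees in $[d_0,n-d_0]$, immunity to strict majority illusion forces a specific approximate structure: most agents have a partner who sees almost exactly the rest of the population. The exact version of this structure suffices for immunity. Table 1 summarizes the results.

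*Table 1. Possibility of an `Mm` illusion.*

| Class of graphs | `Mm` illusion |
|---|---|
| Cycles and complete graphs | ✗ [1] |
| Antipodal graphs | ✗ (Prop. 1) |
| Degrees in $[d_0,n-d_0]$, more than $n^{2-\delta}$ changes from antipodal (after deleting any one vertex if $n$ is odd) | ✓ (Thm. 1) |
| $d$-regular, with $d_0\le d\le n-d_0$ and $\lvert d-n/2\rvert>3n^{1-\delta}$ | ✓ (Cor. 1) |

**Future work.** Our argument says nothing about small constant degrees. For instance, we do not know whether every sufficiently large 4-regular graph allows an `Mm` illusion. The largest number of edge changes needed in Theorem 1 lies between $n/2$ and $n^{2-\delta}$ for large even $n$, and its true order is open. Finally, Section 4.2 and Proposition 3 rely on friendship being symmetric, so directed networks would need a different argument.
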